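\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{model}[theorem]{Model}
\numberwithin{equation}{section}

\title{Sharp Error Bounds for Sums in the Mean-Independent Rounding Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies recursive summation of $n$ real numbers when each rounding error, conditioned on the earlier ones, has mean zero and lies in an interval of length $2u\le 1/3$. With failure probability at most $\delta$, the forward error is shown to be at most $G(\kappa)\lambda u\|{\bf s}_n\|_2$. Here ${\bf s}_n$ holds the exact partial sums, $\lambda=\sqrt{2\log(2/\delta)}$, $\kappa=\lambda u\sqrt{n-1}$, and $G(\kappa)\le e^\kappa$ is explicit. The bound holds for all $n$, is free of the $\log n$ in earlier bounds of this form, and within the model $G$ cannot be lowered at any $\kappa>0$. For fixed $\delta\le 1/2$ and large $nu^2$, the best multiplier of $u\|{\bf s}_n\|_2$ in the model has order $\sqrt n\,u/\delta$, whereas earlier multipliers grow exponentially.
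\end{abstract}

\section{Introduction}

In low precision, sums with more than $1/u$ terms are routine, where $u$ is the unit roundoff. An error bound for such sums has to control terms of every order in $u$, and those terms decide how large a problem the bound can handle.

Higham and Mary \cite{HM19} obtained probabilistic bounds for independent rounding errors. In \cite{HM20} they gave a first-order analysis in terms of partial sums that needs only mean independence, a property that stochastic rounding provides \cite{CHM21}. Hallman \cite[Theorem 4.1]{H21} carried this analysis to all orders. With failure probability at most $\delta$, the error $E_n$ of recursive summation satisfies
\begin{equation}\label{eq:H}
|E_n|\le \frac{1-\kappa_1^{\,n-1}}{1-\kappa_1}\,\lambda_1u\|{\bf s}_n\|_2,
\qquad \lambda_1=\sqrt{2\log\frac{2(n-1)}{\delta}},\quad \kappa_1=\lambda_1\sqrt n\,u,
\end{equation}
where ${\bf s}_n$ is the vector of exact partial sums.

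The strongest closed-form successor that we know of is due to Hallman and Ipsen \cite[Corollary 2.14 of the arXiv version]{HI23}. For mean-independent errors bounded by $u$ and a summation tree of height $h$, they prove that with failure probability at most $\delta+\eta$,
\begin{equation}\label{eq:HI}
|E_n|\le \bigl(1+\sqrt2\,\kappa_2e^{\kappa_2^2}\bigr)\sqrt{2\log(2/\delta)}\;u\|{\bf s}_n\|_2,
\qquad \kappa_2=u\sqrt{2h\log(2n/\eta)}.
\end{equation}
The $\log n$ has left the first-order term but remains in all the others. A separate line of work bounds the variance \cite{EA23,Sao26}. Combined with Chebyshev's inequality, it gives
\begin{equation}\label{eq:cheb}
|E_n|\le \delta^{-1/2}e^{hu^2/2}\,u\|{\bf s}_n\|_2
\end{equation}
with failure probability at most $\delta$. For recursive summation, where $h=n-1$, all three multipliers of $u\|{\bf s}_n\|_2$ eventually grow at least exponentially in $nu^2$.

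\subsection{Contributions}
We determine how much the higher-order terms can contribute under the rounding model used for \eqref{eq:H}, assuming $u\le1/6$. Write $\lambda=\sqrt{2\log(2/\delta)}$, $r=u\sqrt{n-1}$ and $\kappa=\lambda r$.
\begin{itemize}
\item Theorem \ref{thm:main}, our main result, states that with failure probability at most $\delta$,
\begin{equation}\label{eq:G}
|E_n|\le G(\kappa)\,\lambda u\|{\bf s}_n\|_2,
\qquad G(\kappa):=\min_{\tau>\kappa}\frac{\sinh\tau}{\sqrt{\tau^2-\kappa^2}}\le e^{\kappa}.
\end{equation}
For recursive summation and equal total failure probability, this is always smaller than \eqref{eq:HI}. Theorem \ref{thm:sharp} shows that $G$ is the smallest function of $\kappa$ for which the statement is true.

\item Theorem \ref{thm:second} gives two bounds for larger problems. One has a multiplier of order $(1+r)/\delta$, which Theorem \ref{thm:large} shows to be optimal up to an absolute constant when $r^2\ge50\lambda^2$ and $\delta\le1/2$. Theorem \ref{thm:log} finds the logarithm of the best multiplier to leading order, with no restriction on $r$, as $u$, $\delta$ and $\lambda^2/n$ tend to zero.

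\item Theorem \ref{thm:tree} extends \eqref{eq:G} to any summation tree, with $r=u\sqrt h$. It assumes errors bounded by $u$ and has failure probability at most $\delta e^{r+r^2/2}$. Theorem \ref{thm:data} gives an {\it a priori} bound for recursive summation of bounded independent data.
\end{itemize}
The upper bounds apply to stochastic rounding when there is no underflow or overflow, with $u$ doubled in Theorem \ref{thm:tree}. The lower bounds concern the model. We do not claim that a particular rounding mode attains them.

\section{Background}

\subsection{Notation}
Throughout, $n\ge2$, $N=n-1$, $0<u\le1/6$ and $\delta\in(0,1)$. The data $x_1,\dots,x_n$ have partial sums $s_k$, and ${\bf s}_n=[s_2,\dots,s_n]$. Recursive summation produces $\hat s_1=x_1$ and $\hat s_k=(\hat s_{k-1}+x_k)(1+\delta_k)$. The errors $E_k=\hat s_k-s_k$ satisfy $E_1=0$ and, as in \cite[Lemma 3.1]{H21},
\begin{equation}\label{eq:rec}
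E_k=E_{k-1}+(E_{k-1}+s_k)\delta_k,
\qquad E_n=\sum_{k=2}^n s_k\delta_k\prod_{j=k+1}^n(1+\delta_j).
\end{equation}
We put $E^*=\max_{k\le n}|E_k|$ and
\[
\sigma=u\|{\bf s}_n\|_2,\quad r=u\sqrt N,\quad \lambda=\lambda(\delta)=\sqrt{2\log(2/\delta)}>1,\quad \kappa=\lambda r,\quad c=\frac1{1-2u}\le\frac32 .
\]
If $\sigma=0$ there is no error, so we assume $\sigma>0$. The proofs use a scale $a>0$, for which we write $X_k=E_k/a$ and $q_k=s_k/a$. Then
\begin{equation}\label{eq:scaled}
X_k=X_{k-1}+(X_{k-1}+q_k)\delta_k,
\qquad V:=\sum_{k=2}^nu^2(1+q_k^2)=r^2+\frac{\sigma^2}{a^2}.
\end{equation}

\subsection{Models for roundoff error and data}
Both models are taken from \cite{H21}. The data are fixed unless stated otherwise.

\begin{model}\label{model:round}
Conditioned on $\delta_2,\dots,\delta_{k-1}$, the error $\delta_k$ has mean zero and lies in an interval of length at most $2u$. The interval may depend on the data and on $\delta_2,\dots,\delta_{k-1}$.
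\end{model}

This covers stochastic rounding, and also mean-independent zero-mean errors with $|\delta_k|\le u$.

\begin{model}\label{model:data}
The $x_i$ are independent, with mean $\mu_x$ and $|x_i-\mu_x|\le C_x$. Conditioned on all of the data, the rounding errors satisfy Model \ref{model:round}.
\end{model}

\subsection{Probability theory}
Call $\eta$ {\it $v$-subgaussian} if $\E e^{t\eta}\le e^{t^2v^2/2}$ for all real $t$. If $\eta$ has mean zero and lies in an interval of length $2v$, then $|\eta|\le2v$, $\E\eta^2\le v^2$, and $\eta$ is $v$-subgaussian by Hoeffding's lemma \cite{Hoe63}.

Doob's inequality states that a nonnegative submartingale $Z_1,\dots,Z_n$ satisfies $\Prob(\max_kZ_k\ge z)\le \E Z_n/z$ for $z>0$. Under Model \ref{model:round} the sequence $E_k$ is a martingale, so the inequality applies to every nonnegative convex function of $E_k$.

One lower bound uses the following result.

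\begin{lemma}[Burkholder \cite{Bur79}]\label{lem:burk}
If $M_0,\dots,M_N$ is a martingale and $v_1,\dots,v_N\in[-1,1]$ are constants, then
$\Prob\bigl(|\sum_jv_j(M_j-M_{j-1})|\ge z\bigr)\le2\,\E|M_N|/z$ for all $z>0$.
\end{lemma}

\section{First structural bound}

The $\log n$ in \eqref{eq:H} and \eqref{eq:HI} comes from a union bound over many martingales. We follow a single function of the error instead. Let $\Phi(x)=\sqrt{1+x^2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
|x+q|\le\Phi(x)\sqrt{1+q^2},
\end{equation}
so to first order the steps of $\arsinh X_k$ have bounds that do not depend on the accumulated error. The same substitution appears in the proof of Bougerol's identity for Brownian motion by Alili, Dufresne, and Yor; see \cite[Section 3]{MY05}. The main task is to use it in discrete time without any remainder term, although a step may be skewed and may cross zero.

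\begin{lemma}\label{lem:key}
Let $\theta\ge1$ and $F_\theta(x)=\cosh(\theta\arsinh x)$. Then $F_\theta$ is even and convex. For every $x\in\R$ and every $v$-subgaussian $\eta$,
\[
\E F_\theta\bigl(x+\Phi(x)\eta\bigr)\le e^{\theta^2v^2/2}F_\theta(x).
\]
\end{lemma}

\begin{proof}
Write $F=F_\theta$ and $\nu=\sqrt{\theta^2-1}$. At $x=\sinh y$,
\[
F'=\frac{\theta\sinh\theta y}{\cosh y},\qquad
F''=\frac{\theta(\theta\cosh\theta y-\tanh y\,\sinh\theta y)}{\cosh^2y}\ge0 .
\]
Thus $F$ is convex and $(1+x^2)F''+xF'=\theta^2F$. Differentiating gives $(1+x^2)F'''+3xF''=\nu^2F'$, so
\begin{equation}\label{eq:third}
(1+x^2)F'''(x)\le\nu^2F'(x)\qquad(x\ge0).
\end{equation}
By symmetry and continuity we may assume $\theta>1$ and $x=\sinh y>0$. Put $t=\tanh y$ and $g(z)=F(z\cosh y)$. We must bound $\E g(t+\eta)$, and we do so by placing a hyperbolic cosine above $g$.

{\it Choice of frequency.} The function $p(y)=\tanh(\nu\tanh y)/\nu$ satisfies $p(0)=0$ and $p'=(1-\nu^2p^2)(1-t^2)$. Since $\nu t\le\sinh\nu t$, we have $t^2(1-\nu^2p^2)\le p^2$, and therefore $p'\ge1-\theta^2p^2$. Comparison with the solution of the corresponding equation gives $p(y)\ge\tanh(\theta y)/\theta$. As $t\le y$, it follows that
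\[
\nu\coth\nu t\le\theta\coth\theta y\le\theta\coth\theta t .
\]
Hence some $\omega\in[\nu,\theta]$ satisfies $\omega\coth\omega t=\theta\coth\theta y$. Define
\[
H(z)=\cosh\theta y+B(\cosh\omega z-\cosh\omega t),\qquad
B=\frac{\theta\sinh\theta y}{\omega\sinh\omega t},
\]
and $K(z)=\cosh\theta(y+z-t)$. At $z=t$ the functions $g,H,K$ have the same value and the same slope, and
\begin{equation}\label{eq:curv}
H''(t)=B\omega^2\cosh\omega t=\theta^2\cosh\theta y=K''(t)\ge g''(t).
\end{equation}

{\it Proof that $g\le H$.} If $d(t)=0$ and $d''\ge\omega^2d$ on an interval containing $t$, then variation of constants shows that on this interval
\begin{equation}\label{eq:ode}
d(z)\ge d'(t)\,\frac{\sinh\omega(z-t)}{\omega}.
\end{equation}
For $z\ge t$ we have $g'\ge0$ and $1+z^2\cosh^2y\ge\cosh^2y$, so \eqref{eq:third} gives $g'''\le\nu^2g'\le\omega^2g'$. Since $H'''=\omega^2H'$, we may apply \eqref{eq:ode} to $d=H'-g'$. By \eqref{eq:curv} we get $H'\ge g'$, and hence $H\ge g$, on $[t,\infty)$.

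For $0\le z\le t$, concavity gives $0\le\arsinh(z\cosh y)\le y+z-t$, so $g\le K$. On this interval $K'\ge0$, so $K'''=\theta^2K'\ge\omega^2K'$. Now \eqref{eq:ode} applies to $d=K'-H'$, for which $d'(t)=0$. Thus $K-H$ is nondecreasing on $[0,t]$ and vanishes at $t$, which gives $g\le K\le H$ there. Both $g$ and $H$ are even, so $g\le H$ on $\R$.

{\it Conclusion.} We have $\E\cosh\omega(t+\eta)\le e^{\omega^2v^2/2}\cosh\omega t$. Using \eqref{eq:curv},
\[
\E g(t+\eta)\le\E H(t+\eta)\le\cosh\theta y\,\Bigl(1+\frac{\theta^2}{\omega^2}\bigl(e^{\omega^2v^2/2}-1\bigr)\Bigr)\le e^{\theta^2v^2/2}\cosh\theta y,
\]
because $(e^{\omega^2v^2/2}-1)/\omega^2$ is nondecreasing in $\omega$.
\end{proof}

For $F_1=\Phi$ the form of the recurrence gives more, namely additive growth.

\begin{lemma}\label{lem:norm}
Under Model \ref{model:round},
\begin{equation}\label{eq:path}
\Phi(X_k)\le(1+\xi_k)\Phi(X_{k-1})+\tfrac c2(1+q_k^2)\delta_k^2,
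\qquad \xi_k:=\frac{X_{k-1}(X_{k-1}+q_k)}{1+X_{k-1}^2}\,\delta_k .
\end{equation}
Consequently $\E\Phi(X_n)\le1+cV/2$.
\end{lemma}

\begin{proof}
Write $(X_k,1)={\bf p}+{\bf w}$ with ${\bf p}=(1+\delta_k)(X_{k-1},1)$ and ${\bf w}=\delta_k(q_k,-1)$. By concavity of the square root,
\[
\|{\bf p}+{\bf w}\|_2\le\|{\bf p}\|_2+\frac{{\bf p}\cdot{\bf w}}{\|{\bf p}\|_2}+\frac{\|{\bf w}\|_2^2}{2\|{\bf p}\|_2}.
\]
The first two terms add up to $(1+\xi_k)\Phi(X_{k-1})$, and $\|{\bf p}\|_2\ge1-2u$. This proves \eqref{eq:path}. Since $\xi_k$ has conditional mean zero and $\E\delta_k^2\le u^2$, taking expectations and summing proves the second claim.
\end{proof}

We also need some properties of the function $G$ in \eqref{eq:G}.

\begin{lemma}\label{lem:G}
For $\kappa>0$, the minimum defining $G(\kappa)$ is attained at the unique $\tau>0$ with $\kappa^2=\tau(\tau-\tanh\tau)$. Moreover,
\[
G(\kappa)^2=\frac{\sinh2\tau}{2\tau},\qquad
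e^{\kappa/\sqrt3}\le G(\kappa)\le e^\kappa,\qquad
\tau^2\le\kappa^2+\sqrt3\,\kappa .
\]
\end{lemma}

\begin{proof}
The derivative in $\tau$ of the minimized expression has the sign of $\tau(\tau-\tanh\tau)-\kappa^2$, which is increasing. This identifies the minimizer and gives the formula for $G^2$, so $G(0+)=1$. By monotonicity and concavity of $\tanh$, the quantity $\tau-\tanh\tau=\int_0^\tau\tanh^2z\,dz$ lies between $\frac13\tau\tanh^2\tau$ and $\tau\tanh^2\tau$. Hence $\tau^2-\kappa^2=\tau\tanh\tau$ lies in $[\kappa,\sqrt3\kappa]$. It remains to integrate $(\log G)'(\kappa)=\kappa/(\tau^2-\kappa^2)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\hat s_n$ be computed by recursive summation under Model \ref{model:round}, with $u\le1/6$. For every $n\ge2$ and $\delta\in(0,1)$, with failure probability at most $\delta$,
\[
\max_{k\le n}|E_k|\le G(\kappa)\,\lambda u\|{\bf s}_n\|_2,
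\]
where $\lambda=\sqrt{2\log(2/\delta)}$ and $\kappa=\lambda u\sqrt{n-1}$.
\end{theorem}

\begin{proof}
Take $\tau$ from Lemma \ref{lem:G} and set $a=\lambda\sigma/\sqrt{\tau^2-\kappa^2}$. Then $V=\tau^2/\lambda^2$ and $a\sinh\tau=G(\kappa)\lambda\sigma$. It suffices to show that $P:=\Prob(\max_k|X_k|\ge\sinh\tau)\le\delta$.

Suppose first that $\tau\le\lambda^2$, and let $\theta=\lambda^2/\tau\ge1$. By \eqref{eq:scaled} and \eqref{eq:cs}, $X_k=X_{k-1}+\Phi(X_{k-1})\eta_k$, where $\eta_k$ is conditionally $u\sqrt{1+q_k^2}$-subgaussian. Applying Lemma \ref{lem:key} at each step gives
\begin{equation}\label{eq:mgf}
\E F_\theta(X_n)\le e^{\theta^2V/2}.
\end{equation}
Here $\theta^2V=\theta\tau=\lambda^2$, so Doob's inequality yields $P\le e^{\lambda^2/2}/\cosh(\lambda^2)\le2e^{-\lambda^2/2}=\delta$.

If $\tau>\lambda^2$, apply Doob's inequality to $\Phi(X_k)-1$. By Lemma \ref{lem:norm}, and because $\tau^2/(\cosh\tau-1)$ is decreasing,
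\[
P\le\frac{c\,\tau^2}{2\lambda^2(\cosh\tau-1)}
\le\frac{c\,\lambda^2e^{-\lambda^2}}{(1-e^{-\lambda^2})^2}
\le\frac32\cdot\frac{16}9\cdot\frac2e\cdot\frac\delta2<\delta .
\]
The third inequality uses $e^{-\lambda^2/2}=\delta/2\le1/2$ and $\lambda^2e^{-\lambda^2/2}\le2/e$.
\end{proof}

\subsection{Commentary}
When $\kappa_1<1$, the geometric sum in \eqref{eq:H} is close to $1/(1-\kappa_1)$ for large $n$. When $\kappa_1>1$ it is at least $\kappa_1^{n-2}$. Theorem \ref{thm:main} has no such threshold, and its parameter $\lambda$ does not depend on $n$.

To compare with \eqref{eq:HI}, note that
\[
G(\kappa)\le e^\kappa\le1+\kappa e^{\kappa}\le1+e^{1/4}\kappa e^{\kappa^2}<1+\sqrt2\,\kappa e^{\kappa^2}.
\]
At total failure probability $\delta+\eta$ we have $\lambda(\delta+\eta)\le\lambda(\delta)$ and $\kappa\le\kappa_2$. The new bound is therefore smaller however the probability is divided between $\delta$ and $\eta$. For fixed $r$ and fixed failure probabilities, the multiplier in \eqref{eq:HI} exceeds $n^{2r^2}$ for large $n$, while $\lambda G(\kappa)$ is constant.

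\section{Second structural bound}

A product of factors $1+\delta_k$ has mean one, so its logarithm drifts downward. Lemma \ref{lem:key} does not use this drift, which matters once $r$ is large. To account for it, define
\[
\psi(\rho)=\begin{cases}\lambda\rho-\rho^2/2,&0\le\rho\le\lambda,\\ \lambda^2/2,&\rho\ge\lambda.\end{cases}
\]
This function is concave, nondecreasing, and $\lambda$-Lipschitz.

\begin{theorem}\label{thm:second}
Under the assumptions of Theorem \ref{thm:main}, $\E|E_n|\le c\sqrt{2+r^2}\,\sigma$. Each of the following bounds holds with failure probability at most $\delta$:
\begin{align}
E^*&\le\frac{c\sqrt{2+r^2}}{\delta}\;u\|{\bf s}_n\|_2,\label{eq:poly}\\
E^*&\le26\,\lambda(1+r^2)\,e^{\psi(cr)}\,u\|{\bf s}_n\|_2.\label{eq:mid}
\end{align}
\end{theorem}

\begin{proof}
Lemma \ref{lem:norm} gives $\E|E_n|\le a(1+cr^2/2)+c\sigma^2/(2a)$ for every $a>0$. The minimum over $a$ is $\sigma\sqrt{2c+c^2r^2}\le c\sigma\sqrt{2+r^2}$. Doob's inequality then gives \eqref{eq:poly}.

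For \eqref{eq:mid}, take $a=6\lambda\sigma$, so that $u|q_k|\le1/6$. Conditioned on the past, $\xi_k$ has mean zero and lies in an interval of length $2v_k$, where $v_k=u(1+|q_k|/2)\le1/4$. Put $\tilde v_k=v_k/(1-2v_k)$, and reweight the conditional law by the density $1+\xi_k$. Under the new law, $\log(1+\xi_k)$ lies in an interval of length $2\tilde v_k$. Its mean is at most $\tilde v_k^2/2$, because Taylor's theorem gives $(1+\xi_k)\log(1+\xi_k)\le\xi_k+\xi_k^2/(2-4v_k)$. Hoeffding's lemma, applied under this law with exponent $p-1\ge0$, shows that
\[
\E\bigl((1+\xi_k)^p\mid\delta_2,\dots,\delta_{k-1}\bigr)\le e^{p(p-1)\tilde v_k^2/2}.
\]
The map $v\mapsto v/(1-2v)$ is $4$-Lipschitz on $[0,1/4]$. Hence $\tilde v_k\le cu+2u|q_k|$ and
\[
\Bigl(\sum_k\tilde v_k^2\Bigr)^{1/2}\le\rho:=cr+\frac1{3\lambda}.
\]
Every product $\prod_{j>k}(1+\xi_j)$ therefore has $L^p$ norm at most $e^{(p-1)\rho^2/2}$. The last term in \eqref{eq:path} is at most $3u^2(1+q_k^2)$. Unrolling \eqref{eq:path} and applying Minkowski's inequality, we obtain
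\[
\|X_n\|_{L^p}\le(1+3V)e^{(p-1)\rho^2/2}\le3(1+r^2)e^{(p-1)\rho^2/2}.
\]
By Doob's inequality, $E^*\le a\,\delta^{-1/p}\|X_n\|_{L^p}$ with failure probability at most $\delta$. Use $\delta^{-1/p}\le e^{\lambda^2/(2p)}$ and choose $p=\max\{1,\lambda/\rho\}$. The total exponent becomes $\psi(\rho)\le\psi(cr)+1/3$, and $18e^{1/3}<26$.
\end{proof}

\section{Lower bounds}

Let $Q=Q(n,u,\delta)$ be the infimum of the numbers $\gamma$ such that $\Prob(|E_n|>\gamma\sigma)\le\delta$ for all real data and all errors satisfying Model \ref{model:round}. This is the best multiplier that the model allows for recursive summation. In the examples below we prescribe ${\bf s}_n$ directly, since every real vector arises from some data.

We first record a form of Cram\'er's classical change of measure. Limits are taken along a sequence of problems with $\lambda\to\infty$.

\begin{lemma}\label{lem:tilt}
Let finitely many signs $\epsilon_k\in\{\pm1\}$ be independent, with mean zero under $\Prob$ and with means $m_k$ under $\tilde\Prob$. Suppose that $\max_k|m_k|\to0$ and $\sum_km_k^2\le\alpha\lambda^2$ for a fixed $\alpha$. If $\tilde\Prob(A)\to1$, then $\Prob(A)\ge\exp(-(\alpha+o(1))\lambda^2/2)$.
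\end{lemma}

\begin{proof}
Under $\tilde\Prob$, the log-likelihood ratio $L=\sum_k\log(1+m_k\epsilon_k)$ has mean $(\frac12+o(1))\sum_km_k^2$ and variance $O(\lambda^2)$. By Chebyshev's inequality, $\tilde\Prob(L\le\tilde\E L+\lambda^{3/2})\to1$. Thus eventually $\Prob(A)=\tilde\E(e^{-L}1_A)\ge\frac12\exp(-\tilde\E L-\lambda^{3/2})$.
\end{proof}

The next theorem shows that no value of $G$ can be lowered in Theorem \ref{thm:main}.

\begin{theorem}\label{thm:sharp}
Fix $\kappa>0$. Let $\delta\to0$ and $\lambda^2/n\to0$, with $u=\kappa/(\lambda\sqrt{n-1})$. Then $Q/\lambda\to G(\kappa)$. The lower bound needs only independent errors $\delta_k=\pm u$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:main} gives $Q\le\lambda G(\kappa)$. For $w\in L^2[0,1]$ define
\[
W(t)=\int_0^tw(z)\,dz,\qquad J(w)=\int_0^1w(t)^2e^{2\kappa W(t)}\,dt .
\]
Let $w$ be continuous with $0<\int w^2<\alpha<1$. With $t_k=(n-k)/N$, choose
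\[
s_k=w(t_k)e^{\kappa W(t_k)},\qquad \delta_k=u\epsilon_k,\qquad m_k=\lambda w(t_k)/\sqrt N .
\]
Then $\tilde\E\delta_k=\kappa w(t_k)/N$, and $\prod_{j>k}(1+\tilde\E\delta_j)=e^{\kappa W(t_k)}+o(1)$ uniformly in $k$. By \eqref{eq:rec} and convergence of Riemann sums,
\[
\tilde\E E_n\to\kappa J(w),\qquad \lambda\sigma\to\kappa\sqrt{J(w)},
\]
and the means $\tilde\E E_k$ are uniformly bounded. The variances $D_k$ of $E_k$ under $\tilde\Prob$ satisfy
\[
D_k\le\bigl((1+um_k)^2+u^2\bigr)D_{k-1}+u^2(\tilde\E E_{k-1}+s_k)^2\le(1+O(1/N))D_{k-1}+O(u^2).
\]
Hence $D_n=O(Nu^2)=O(\lambda^{-2})\to0$. For any $\gamma<\sqrt{J(w)}$, it follows that $\tilde\Prob(E_n>\gamma\lambda\sigma)\to1$. By Lemma \ref{lem:tilt}, this event eventually has $\Prob$-probability greater than $2e^{-\lambda^2/2}=\delta$. Thus $\liminf Q/\lambda\ge\sqrt{J(w)}$. Since $J$ is continuous on $L^2$, the same inequality holds for every $w\in L^2$ with $\int w^2\le1$.

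It remains to choose $w$. Take $\tau$ from Lemma \ref{lem:G} and let $b=\tau-\tanh\tau=\kappa^2/\tau$. Define $w$ parametrically by
\[
t=1-\frac{z-\tanh z}{b},\qquad w=\frac b\kappa\coth z,\qquad 0<z\le\tau .
\]
Then $|dt|=\tanh^2z\,dz/b$, so $w^2|dt|=dz/\tau$ and $\kappa W=\log(\cosh\tau/\cosh z)$. Therefore $\int w^2=1$ and
\[
J(w)=\frac1\tau\int_0^\tau\frac{\cosh^2\tau}{\cosh^2z}\,dz=\frac{\sinh2\tau}{2\tau}=G(\kappa)^2 .\qedhere
\]
\end{proof}

For very long sums, \eqref{eq:poly} has the right dependence on both $r$ and $\delta$.

\begin{theorem}\label{thm:large}
If $u\le1/6$, $\delta\le1/2$ and $r^2\ge50\lambda^2$, then $r/(32\delta)\le Q\le2r/\delta$.
\end{theorem}

\begin{proof}
The assumptions give $r^2>138$, so the upper bound follows from \eqref{eq:poly}. For the lower bound, let all the $s_k$ and $\delta_k/u$ be independent uniform signs. Then $\sigma=r$. Put $R=r^2/(32\delta)>1$, and let $T$ be the first index with $|E_T|\ge R$, or $\infty$ if there is none. Suppose that $\Prob(T\le n)\le\delta$.

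The function $\Psi(x)=|x|-\log(1+|x|)$ has $\Psi''(x)=(1+|x|)^{-2}$. A step from $E_{k-1}=x$ has mean zero, mean square $u^2(1+x^2)$, and length at most $u(1+|x|)$. By Taylor's theorem, it increases $\Psi$ on average by at least
\[
\frac{u^2(1+x^2)}{2(1+u)^2(1+|x|)^2}\ge\frac{u^2}6 .
\]
Summing up to time $T\wedge n=\min\{T,n\}$ gives $\E|E_{T\wedge n}|\ge\E\Psi(E_{T\wedge n})\ge(1-\delta)r^2/6\ge r^2/12$.

For an estimate in the other direction, read \eqref{eq:rec} backward in time, as in \cite[Theorem 3.3]{H21}. The products $M_j=\prod_{i>n-j}(1+\delta_i)$ form a nonnegative martingale of mean one, and $E_n=\sum_{j=1}^Ns_{n-j+1}(M_j-M_{j-1})$. Lemma \ref{lem:burk}, applied conditionally on the data, gives $\Prob(|E_n|\ge z)\le2/z$. Hence $\E\min\{|E_n|,R\}\le1+2\log R$. If $T\le n$, then $|E_T|\le R+u(R+1)\le4R/3$. Combining these facts,
\[
\frac{r^2}{12}\le\frac43R\delta+1+2\log R=\frac{r^2}{24}+1+2\log\frac{r^2}{64}+\lambda^2
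\le r^2\Bigl(\frac1{24}+\frac1{138}+\frac1{86}+\frac1{50}\Bigr),
\]
where we used $\log z\le z/e$. The right side is less than $r^2/12$, a contradiction.

So $\Prob(T\le n)>\delta$, and the same is true for at least one fixed choice of the signs $s_k$. Keep that choice and replace all rounding errors after time $T$ by zero. Model \ref{model:round} still holds, and $|E_n|\ge R=r\sigma/(32\delta)$ with probability greater than $\delta$.
\end{proof}

The two regimes can be joined on a logarithmic scale.

\begin{theorem}\label{thm:log}
Along any sequence with $u\to0$, $\delta\to0$ and $\lambda^2/n\to0$,
\[
\log Q=(1+o(1))\bigl(\log\lambda+\psi(r)+\log(1+r)\bigr).
\]
\end{theorem}

\begin{proof}
For terms of the sequence with $r^2\ge50\lambda^2$, Theorem \ref{thm:large} gives $\log Q=\lambda^2/2+\log r+O(1)$, as required. We may therefore assume $r^2<50\lambda^2$. Since $\psi(r)\ge\frac12\lambda\min\{r,\lambda\}$, we then have $\log(1+r)=o(\psi(r))$. The upper bound follows from \eqref{eq:mid}, because $\psi(cr)\le c\psi(r)$ and $c\to1$.

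For the lower bound, fix $\varepsilon\in(0,1/5)$ and put
\[
K=\lceil\varepsilon\lambda^2\rceil,\qquad M=\min\{N-K,\lfloor\lambda^2/u^2\rfloor\},\qquad \rho=u\sqrt M .
\]
Then $\lambda^2/M\to0$, $\rho\le\lambda$, and $\psi(\rho)=(1+o(1))\psi(r)$. Let ${\bf s}_n$ consist of $K$ ones followed by zeros. Let the first $K+M$ rounding errors be independent and uniform on $\{\pm u\}$, and let the rest vanish. With probability $2^{-K}$ the first $K$ errors all equal $u$, and then $E_{K+1}\ge Ku=\sqrt K\sigma$. Moreover $E_n=E_{K+1}\Pi$, where $\Pi$ is the product of the next $M$ factors $1+\delta_k$.

Under $\tilde\Prob$, give those $M$ signs the mean $m=(1-2\varepsilon)\lambda/\sqrt M$. Since $\lambda\rho\le2\psi(\rho)$,
\[
\tilde\E\log\Pi=M\bigl(m\artanh u+\tfrac12\log(1-u^2)\bigr)\ge(1-4\varepsilon-o(1))\psi(\rho).
\]
The standard deviation of $\log\Pi$ is $O(\rho)=o(\psi(\rho))$, so $\tilde\Prob(\log\Pi\ge(1-5\varepsilon)\psi(r))\to1$. By Lemma \ref{lem:tilt} and independence,
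\[
\Prob\bigl(E_n\ge\sqrt K\,e^{(1-5\varepsilon)\psi(r)}\sigma\bigr)\ge2^{-K}e^{-((1-2\varepsilon)^2+o(1))\lambda^2/2}.
\]
This eventually exceeds $\delta$, since $2\varepsilon\log2+(1-2\varepsilon)^2<1$. Hence $\log Q\ge\log\lambda+\frac12\log\varepsilon+(1-5\varepsilon)\psi(r)$ eventually, and $\varepsilon$ was arbitrary.
\end{proof}

\section{Probabilistic bound for general summation}

Now let the additions follow any fixed binary tree of height $h$, numbered $2,\dots,n$ in order of execution. Let $s_k$ be the exact value of addition $k$ and $E_k$ the error in its computed value. As in \cite{HI23},
\begin{equation}\label{eq:tree}
E_k=f_k+(f_k+s_k)\delta_k,
\end{equation}
where $f_k$ is the sum of the errors in the two operands. We compare the moments of $E_n$ with those of a recursive sum with $h$ additions. The first step, which passes from bounded variables to signs and then to Gaussians, is a classical device.

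\begin{theorem}\label{thm:tree}
Let $\hat s_n$ be computed on a tree of height $h$, under Model \ref{model:round} with $|\delta_k|\le u$. Put $r=u\sqrt h$ and $\lambda=\lambda(\delta)$. With failure probability at most $\delta e^{r+r^2/2}$,
\[
|E_n|\le G(\lambda r)\,\lambda u\|{\bf s}_n\|_2 .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:tree}, $E_n$ is a polynomial in the $s_k$ and $\delta_k$ with nonnegative coefficients, and it is affine in each $\delta_k$. An even power of $E_n$ is thus convex in each $\delta_k$ and lies below its chord on $[-u,u]$. Replacing $\delta_n,\delta_{n-1},\dots,\delta_2$, in that order, by independent uniform variables on $\{\pm u\}$ can therefore only increase the even moments. Next replace $s_k$ by $|s_k|$ and the signs by independent standard Gaussians $g_k$. Expansion in monomials shows that the even moments again can only increase. In bounding even moments we may thus assume $s_k\ge0$ and $\delta_k=ug_k$.

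For $\ell=1,\dots,h$, let $I_\ell$ be the set of additions at distance $h-\ell$ from the root. Put
\[
Z_\ell=\sum_{k\in I_\ell}E_k,\qquad S_\ell=\Bigl(\sum_{k\in I_\ell}s_k^2\Bigr)^{1/2},\qquad A_\ell=\sum_{k\in I_\ell}(f_k+s_k)^2,
\]
and $Z_0=0$. Then $Z_h=E_n$ and $\sum_{k\in I_\ell}f_k=Z_{\ell-1}$. Conditioned on the earlier levels, $Z_\ell$ is Gaussian with mean $Z_{\ell-1}$ and variance $u^2A_\ell$. The variables $Z_{\ell-1}$, $A_\ell$, and
\[
(Z_{\ell-1}+S_\ell)^2-A_\ell=\sum_{j,k\in I_\ell,\ j\ne k}f_jf_k+2\sum_{k\in I_\ell}f_k(S_\ell-s_k)
\]
are polynomials in the $g_k$ with nonnegative coefficients. Products of such polynomials have nonnegative expectation. So for every integer $p\ge0$, with $g$ a standard Gaussian,
\[
\E Z_\ell^p=\sum_i\binom p{2i}\E(ug)^{2i}\,\E\bigl[Z_{\ell-1}^{p-2i}A_\ell^i\bigr]
\le\sum_i\binom p{2i}\E(ug)^{2i}\,\E\bigl[Z_{\ell-1}^{p-2i}(Z_{\ell-1}+S_\ell)^{2i}\bigr].
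\]
The right side is a nonnegative combination of moments of $Z_{\ell-1}$. The same relation holds with equality for the sequence $Y_0=0$, $Y_\ell=Y_{\ell-1}+(Y_{\ell-1}+S_\ell)ug'_\ell$, where the $g'_\ell$ are independent standard Gaussians. By induction, $\E Z_h^p\le\E Y_h^p$ for all $p$.

Choose $\tau$ and $a$ as in the proof of Theorem \ref{thm:main}, with $\kappa=\lambda r$. Since $u^2\sum_\ell S_\ell^2=\sigma^2$, the sequence $Y_\ell/a$ has $V=\tau^2/\lambda^2$. For an integer $m\ge1$,
\[
F_{2m}(x)=\sum_{j=0}^m\binom{2m}{2j}x^{2j}(1+x^2)^{m-j}
\]
is an even polynomial with nonnegative coefficients. The proof of \eqref{eq:mgf} needs only subgaussian errors, so the original error satisfies $\E F_{2m}(E_n/a)\le\E F_{2m}(Y_h/a)\le e^{2m^2V}$. By Markov's inequality,
\[
\Prob(|E_n|>a\sinh\tau)\le2e^{2m^2V-2m\tau}=\delta\exp\Bigl(2V\bigl(m-\tfrac{\tau}{2V}\bigr)^2\Bigr).
\]
This also holds trivially for $m=0$. Taking $m$ nearest to $\tau/(2V)$ bounds the probability by $\delta e^{V/2}$. Finally, Lemma \ref{lem:G} gives $V\le r^2+\sqrt3\,r/\lambda\le r^2+2r$.
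\end{proof}

\section{Probabilistic bound for random data}

We return to recursive summation and, as in \cite{HM20,H21}, eliminate the partial sums by taking the data to be random. The result has the form of \cite[Theorem 5.1]{H21}, with $G$ in place of the geometric sum and $\lambda(\delta/2)$ in place of $\lambda(\delta/n)$.

\begin{theorem}\label{thm:data}
Let $\hat s_n$ be computed by recursive summation under Model \ref{model:data}, with $u\le1/6$, and let $\lambda=\sqrt{2\log(4/\delta)}$. With failure probability at most $\delta$,
\[
\max_{k\le n}|E_k|\le G\bigl(\lambda u\sqrt{n-1}\bigr)\Bigl(\frac{\lambda|\mu_x|(n+1)^{3/2}}{\sqrt3}+\frac{\lambda^2C_x(n+1)}{\sqrt2}\Bigr)u .
\]
\end{theorem}

\begin{proof}
Let $y_k=s_k-k\mu_x$, ${\bf y}=[y_2,\dots,y_n]$, and $D=\sum_{k=2}^nk\le(n+1)^2/2$. Each $y_k$ is $C_x\sqrt k$-subgaussian, and $z\mapsto\cosh(t\sqrt z)$ is convex. Hence
\[
\E\cosh(t\|{\bf y}\|_2)\le\sum_{k=2}^n\frac kD\,\E\cosh\bigl(t\sqrt{D/k}\;y_k\bigr)\le e^{t^2DC_x^2/2}.
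\]
Markov's inequality, optimized over $t$, gives $\|{\bf y}\|_2\le\lambda C_x\sqrt D$ with failure probability at most $\delta/2$. Also $\|{\bf s}_n\|_2\le|\mu_x|(n+1)^{3/2}/\sqrt3+\|{\bf y}\|_2$. Now apply Theorem \ref{thm:main}, conditioned on the data, with failure probability $\delta/2$.
\end{proof}

\section{Numerical comparison}

Table \ref{tab} evaluates the bounds for recursive summation in half precision. Its entries come from the formulas; no rounding errors were simulated. With about a million terms, Theorem \ref{thm:main} gives a multiplier of $15$, where \eqref{eq:HI} gives more than $10^6$. For the longest sum, \eqref{eq:poly} is smaller than the earlier bounds by more than eleven orders of magnitude.

The fourth row shows a limit of our results. The optimality in Theorem \ref{thm:sharp} is asymptotic in $\delta$, and for moderate $\delta$ the Chebyshev bound can be smaller than ours.

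\begin{table}[ht]
\centering
\begin{tabular}{c|ccc|cc}
$n-1$ & \eqref{eq:H} & \eqref{eq:HI} & \eqref{eq:cheb} & Theorem \ref{thm:main} & \eqref{eq:poly}\\ \hline
$2^{16}$ & $26$ & $12$ & $32$ & $5.2$ & $1400$\\
$2^{18}$ & $>10^{100}$ & $130$ & $33$ & $7.3$ & $1400$\\
$2^{20}$ & $>10^{100}$ & $1.2\times10^{6}$ & $36$ & $15$ & $1500$\\
$2^{22}$ & $>10^{100}$ & $1.1\times10^{22}$ & $52$ & $78$ & $1700$\\
$2^{28}$ & $>10^{100}$ & $>10^{100}$ & $2.5\times10^{15}$ & $2.0\times10^{13}$ & $8100$
\end{tabular}
\caption{Multipliers of $u\|{\bf s}_n\|_2$, to two digits, for $u=2^{-11}$ and total failure probability $10^{-3}$. In \eqref{eq:HI} the probability is divided equally between $\delta$ and $\eta$.}
\label{tab}
\end{table}

\section{Conclusions}

For recursive summation under Model \ref{model:round} with $u\le1/6$, the terms beyond first order enlarge the bound $\lambda u\|{\bf s}_n\|_2$ by at most the factor $G(\kappa)$, and no smaller function of $\kappa$ has this property. At a fixed failure probability $\delta\le1/2$, the best multiplier eventually grows only in proportion to $\sqrt n\,u$. Between these regimes we have determined it on a logarithmic scale as $u$, $\delta$ and $\lambda^2/n$ tend to zero. Finding it there to within a constant factor remains open.

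\end{document}
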